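\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Ex}{\mathop{\mathbb E}\nolimits}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\epsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\qpoly}{qpoly}

\title{Agnostic Tomography of Bosonic Gaussian Superpositions\\ in Quasi-Polynomial Time}
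\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of decomposing an unknown bosonic state into Gaussian states. A pure state has Gaussian extent at most $\xi$ if it is a superposition of pure Gaussian states whose coefficients have $\ell_1$ norm at most $\sqrt\xi$. Given copies of an arbitrary $n$-mode state $\rho$, we show how to output an explicit superposition of Gaussian states with infidelity at most $\opt+\eps$, where $\opt$ is the best infidelity of any state of extent $\xi$ whose components have at most $E$ photons on average. The copy complexity and runtime are $2^{\mathrm{polylog}(n\xi/\eps)}\poly(\log\log E)$. The components may be squeezed in unrelated ways and need not be separated.

For a single Gaussian state ($\xi=1$), Arulandu, Chen, Chen, Li and Ma gave a proper learner using $n^{\poly(1/\eps)}$ copies and time doubly exponential in $\poly(1/\eps)$, and proved that proper learning is NP-hard at inverse polynomial accuracy. Our result shows that the problem becomes quasi-polynomial once the output may be a superposition.

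The main step is a proper weak learner which, whenever some Gaussian state has fidelity $\alpha$, finds one of fidelity $2^{-\mathrm{polylog}(n/\alpha)}$. It starts from a list-decodable unsqueezing procedure that runs in time $\poly(n,1/\alpha,\log\log E)$. This procedure uses the symplectic form to avoid the statistical query barrier for list-decoding a classical Gaussian.
\end{abstract}

{\footnotesize\tableofcontents}

\section{Introduction}

Many of the non-Gaussian states used in bosonic quantum information are built by superposing Gaussian ones. Cat states superpose coherent states, and the code states of Gottesman, Kitaev and Preskill~\cite{GKP01} are combs of squeezed states. Such decompositions also underlie classical simulation algorithms for non-Gaussian optics, whose cost is governed by the \emph{Gaussian extent}, the squared $\ell_1$ norm of the coefficients~\cite{DK24,HTFY24}. These algorithms are handed the decomposition. We ask whether it can be found from copies of the state.

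Let $\cG_E$ be the set of $n$-mode pure Gaussian states with mean photon number at most $E$. Let $\cS(\xi,E)$ be the set of unit vectors in the closure of
\[
 \Big\{\sum_i c_i|g_i\rangle:\ g_i\in\cG_E,\ \sum_i|c_i|\le\sqrt\xi\Big\}.
\]
For example, if $k$ states in $\cG_E$ have a Gram matrix with least eigenvalue $\lambda>0$, then every unit vector in their span lies in $\cS(k/\lambda,E)$. If the coefficients and the pairwise overlaps are nonnegative, as in an even cat state or a finite comb, one may take $\xi=k$ however much the components overlap. Given copies of an arbitrary state $\rho$, we would like to describe a pure state whose infidelity with $\rho$ is within $\eps$ of
\begin{equation}\label{eq:opt}
 \opt=1-\sup_{\phi\in\cS(\xi,E)}\langle\phi|\rho|\phi\rangle .
\end{equation}

A state of extent $\xi$ is only guaranteed fidelity $1/\xi$ with a single Gaussian state. The problem therefore belongs to the low-fidelity regime of agnostic Gaussian tomography, first studied by Arulandu, Chen, Chen, Li and Ma~\cite{ACCLM26}. They find a closest pure Gaussian state to additive error $\eps$ using $n^{\poly(1/\eps)}$ copies and time $\exp(\exp(\poly(1/\eps)))\,n^{\poly(1/\eps)}$, up to factors $\poly(\log\log E)$. This is efficient when there are constantly many components.

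Two obstacles suggest that polynomially many components are out of reach. First, the same paper proves that finding the closest Gaussian state is NP-hard when $\eps=1/\poly(n)$. Second, its warm start list-decodes a classical Gaussian that accounts for an $\alpha$ fraction of the data, and statistical query algorithms for that task require complexity $n^{\poly(1/\alpha)}$ (see~\cite{DKS17,DKLPP23}). The classical analogue of our problem, learning a mixture of polynomially many Gaussians, is as hard as lattice problems~\cite{BRST21,GVV22}. We show that both obstacles can be avoided.

\subsection{Results}

Write $\qpoly(x)$ for a quantity bounded by $\exp(C(1+\log x)^C)$ with $C$ a universal constant. Informally, our results are the following.

\begin{theorem}[Agnostic tomography of Gaussian superpositions (informal, see Theorem~\ref{thm:main})]\label{thm:main-informal}
Let $\rho$ be an arbitrary $n$-mode state. There is an algorithm which uses $\qpoly(n\xi/\eps)\poly(\log\log E)$ copies and time, and with probability $0.99$ outputs an explicit superposition $\hat\phi$ of $\qpoly(n\xi/\eps)$ pure Gaussian states such that
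\[
 1-\langle\hat\phi|\rho|\hat\phi\rangle\le\opt+\eps,
\]
where $\opt$ is defined in \eqref{eq:opt}.
\end{theorem}

\noindent To our knowledge, no subexponential-time algorithm was known for states of extent $\poly(n)$, even when $\opt=0$. The same run produces a classical description of $\rho$ that predicts its fidelity with \emph{every} state in $\cS(\xi,E)$ to error $\eps$. If $\rho$ is a mixture of at most $\xi$ such states, this description is accurate in trace norm.

The case $\xi=1$ is the problem of~\cite{ACCLM26}, except that the output need not be Gaussian. Their hardness result shows that this freedom is needed: a proper learner with our runtime would place NP in quantum quasi-polynomial time (Corollary~\ref{cor:separation}). A proper learner can, however, achieve a weaker guarantee, and this is our main technical result.

\begin{theorem}[Weak agnostic learning (informal, see Theorem~\ref{thm:weak})]
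If some state in $\cG_E$ has fidelity at least $\alpha$ with $\rho$, then a pure Gaussian state of fidelity at least $1/\qpoly(n/\alpha)$ can be found using $\qpoly(n/\alpha)\poly(\log\log E)$ copies and time.
\end{theorem}

\noindent The first stage of the weak learner locates a Gaussian state of arbitrary squeezing up to polynomial factors. This is the stage whose classical analogue is hard, and it runs in polynomial time.

\begin{theorem}[Unsqueezing in polynomial time (informal, see Theorem~\ref{thm:unsqueeze})]
In time $\poly(n,1/\alpha,\log\log E)$ one can compute $O(1/\alpha)$ Gaussian unitaries with the following property. For any fixed $g\in\cG_E$ of fidelity at least $\alpha$ with $\rho$, with probability $0.99$ one of them maps $g$ to a state with $\poly(n/\alpha)$ photons on average.
\end{theorem}

\noindent The corresponding procedure of~\cite{ACCLM26} reaches the smaller photon number $\poly(1/\alpha)$, in time $n^{\poly(1/\alpha)}$.

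We note three limitations. The exponent hidden in $\qpoly$ is large and we have not optimized it; for constant $\eps$ and $\xi=1$, the algorithm of~\cite{ACCLM26} is faster. Our bound depends on the extent, so it need not cover superpositions of few terms with very large cancelling coefficients. Finally, although we process one copy at a time, we use ancilla qubits coupled to the modes (Section~\ref{ssec:model}). Whether Theorem~\ref{thm:main-informal} holds with polynomial runtime remains open.

\subsection{Our Techniques}

As in~\cite{ACCLM26}, we look for a Gaussian change of frame in which a good Gaussian state $g$ has few photons. Once it has $\mathrm{polylog}(n/\alpha)$ photons, a random faint coherent state already serves as the output of the weak learner. We reach such a frame in two stages, and then boost.

\paragraph{Filtering with the symplectic form.}
Classical list-decoding is hard because a component can be very thin in a direction that low-degree moments do not reveal. The covariance $V$ of a pure Gaussian state satisfies $V^{-1}=\Omega V\Omega^\top$, so its thin directions are the symplectic partners of its wide ones. Suppose $\|V\|_\op\le\kappa$, and let $h$ be the difference of two heterodyne outcomes that both come from $g$. We discard every centered outcome $z$ for which $|h^\top\Omega z|$ is much larger than $\sqrt\kappa$. This single test keeps the outcomes that come from $g$. By anti-concentration, it also confines all surviving outliers to the ellipsoid of $\kappa V$, up to polynomial factors. The second moment of the survivors then determines a frame in which the squeezing is $\poly(n/\alpha)\sqrt\kappa$. Guessing two good outcomes costs only a factor $O(1/\alpha^2)$.

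\paragraph{From polynomial to polylogarithmic photon number.}
Let $R$ bound both the squared displacement of $g$ and the Frobenius distance of its covariance from that of the vacuum. We show that estimates with error $R/100$ suffice to decrease $R$ by a constant factor. Only logarithmically many rounds are needed, so each may succeed with inverse quasi-polynomial probability. To get the estimates, we filter the heterodyne outcomes until their Hermite moments of logarithmic degree are bounded, and contract the moment tensors with random matrices. A contraction has some chance of being correlated with the part of the covariance that is still unknown, and polylogarithmically many such contractions span a good approximation.

This plan has a gap. Fidelity $\alpha$ only implies that the heterodyne laws of $\rho$ and $g$ overlap, and the overlap may sit in a slab much narrower than $g$. For instance, the vacuum has fidelity about $\alpha$ with a state squeezed by $\alpha^{-2}$ in any direction, and that direction cannot be learned. We close the gap by taking $g$ to be a near-\emph{maximizer} of the fidelity. The restriction of $g$ to a narrow slab is a superposition of Gaussian states with small total weight, so maximality prevents it from carrying the overlap. This argument applies in all frames at once.

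\paragraph{Boosting with a resolvent.}
Having found $g_1,\dots,g_J$, we apply the Kraus operator $(I+\sum_j\proj{g_j})^{-1}$ to $\rho$ and call the weak learner again. Unlike the projector onto the complement of their span, this operator is easy to implement when the $g_j$ are nearly dependent. When the weak learner fails, every state of small extent can be replaced by a vector in the span with almost the same fidelity, and an eigenvector computation finds the best one.

\subsection{Related work}

\paragraph{Agnostic tomography.}
The closest work is~\cite{ACCLM26}, from which we take the loop of unsqueezing and pruning by photon cutoff tests, as well as Fact~\ref{fact:cutoff}. For stabilizer states, Chen, Gong, Ye and Zhang~\cite{CGYZ25} achieve quasi-polynomial dependence on the fidelity. Their analysis and that of~\cite{GIKL24} use maximality of the target to show that Bell difference samples do not concentrate on a proper subspace. Lemma~\ref{lem:visible} is a continuous-variable counterpart of that idea. For product states, Bakshi et al.~\cite{BBK25} prove that proper learning is NP-hard and give an efficient improper learner based on matrix product states.

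\paragraph{Boosting and decompositions.}
Deriving a structured decomposition from a weak learner is a standard strategy; see for example~\cite{TW11}. Arunachalam and Dutt~\cite{AD25} used it to learn states of bounded stabilizer extent, and Arunachalam, Dutt, Gheorghiu and de Oliveira~\cite{ADGO25} developed agnostic boosting for quantum states. Section~\ref{sec:boost} is a variant of this strategy for mixed inputs. Our main contribution is the weak learner.

\paragraph{Learning bosonic states.}
Tomography of general bosonic states is exponentially expensive, while states prepared with few non-Gaussian gates can be learned efficiently~\cite{MMB25}. Adaptive unsqueezing through the Williamson decomposition is due to Bittel, Mele, Eisert and Mele~\cite{BMEM25}. For exactly Gaussian inputs, the optimal copy complexity and the role of the energy are studied in~\cite{CFG26,CGYZ26,Rub26}. Robustness to deviations from a single Gaussian state is considered in~\cite{SREW26,Het26}.

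\paragraph{Classical list-decodable estimation.}
Ivkov and Kothari~\cite{IK22} list-decode a $d$-dimensional Gaussian in time $d^{\poly(1/\alpha)}$. Diakonikolas et al.~\cite{DKLPP23} obtain relative Frobenius error $\poly(1/\alpha)$ in polynomial time, a guarantee that does not detect thin directions. We use neither algorithm, but we do use established tools from this literature: filtering~\cite{DKKLMS16}, its application to Hermite polynomials of high degree~\cite{DKS18}, and random contraction of moment tensors~\cite{BKS15,BDJKKV22}.

\section{Preliminaries}

The letters $C$ and $c$ denote large and small positive universal constants that may change from line to line. We write $|x|$ for the Euclidean norm of a real vector, and $\|\cdot\|$ for the norm of a Hilbert space vector or the Frobenius norm of a tensor. Distributions are identified with their densities. Throughout, $d=2n$ and $E\ge16$.

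\subsection{Bosonic quantum systems}

We follow the conventions of~\cite{ACCLM26}. Let $\Omega$ be the standard symplectic form on $\R^d$, let $N$ be the total photon number, and let $\Pi_K$ project onto $N\le K$. For a unit vector $\phi$ we write $F(\rho,\phi)=\langle\phi|\rho|\phi\rangle=\|\sqrt\rho\,\phi\|^2$.

\paragraph{Gaussian states and frames.}
A pure Gaussian state $g$ is a unit vector whose wavefunction is the exponential of a complex quadratic polynomial. It has a mean $m\in\R^d$ and a covariance $V\succ0$ satisfying
\begin{equation}\label{eq:pure}
 \Omega V\Omega^\top=V^{-1}.
\end{equation}
The vacuum has $V=I$. For a unit vector $v\in\R^d$, the quadrature $X_v$ has law $\cN(\langle v,m\rangle,v^\top Vv/2)$ in the state $g$. The mean photon number is $\nu(g)=(\tr V-d)/4+|m|^2/2$. We also use
\[
 \kappa(g)=\|V+2mm^\top\|_\op=2\max_{|v|=1}\langle g|X_v^2|g\rangle\ge1 .
\]
Since $X_v^2\preceq2N+1$, we have $\kappa(g)\le4\nu(g)+2$. In the other direction, $\nu(g)\le n\kappa(g)/2$.

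For symplectic $S$ and $x_0\in\R^d$, there is a Gaussian unitary acting on moments by $(m,V)\mapsto(S(m-x_0),SVS^\top)$. A \emph{frame} is a Gaussian unitary. To work in a frame is to apply it to every copy of the input and to every state under discussion. This preserves all fidelities. Every $W\succ0$ has a Williamson decomposition $W=S\Lambda S^\top$, with $S$ symplectic and $\Omega\Lambda\Omega^\top=\Lambda$.

\paragraph{Heterodyne measurement.}
Let $|x\rangle$ be the coherent state with mean $x\in\R^d$. Heterodyne measurement of $\rho$ returns a sample from $P(x)=(2\pi)^{-n}\langle x|\rho|x\rangle$. For $g$, this law is $G=\cN(m,(V+I)/2)$. Monotonicity of fidelity gives $\int\sqrt{PG}\ge\sqrt{F(\rho,g)}$. Since $PG=\min(P,G)\max(P,G)$, Cauchy--Schwarz gives, for every measurable set $B$,
\begin{equation}\label{eq:overlap}
 \int_B\min(P,G)\ge\frac12\Big(\int_B\sqrt{PG}\Big)^2 .
\end{equation}

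\paragraph{Photon cutoffs.}
We need to pass in both directions between the photon number of a Gaussian state and its weight below a cutoff.

\begin{fact}[{\cite[Section 4.2]{ACCLM26}}]\label{fact:cutoff}
If $g$ is a pure Gaussian state with $\nu(g)\le h$, where $h\ge1$, and $0<\eta\le1/2$, then $\|(I-\Pi_K)g\|\le\eta$ for all $K\ge C(h^3+h\log(1/\eta))$.
\end{fact}

\begin{lemma}\label{lem:anticonc}
If $g$ is a pure Gaussian state, $K\ge1$ and $\|\Pi_Kg\|^2\ge\gamma>0$, then $\kappa(g)\le CK/\gamma^4$.
\end{lemma}
\noindent The proof is in Appendix~\ref{app:anticonc}.

\subsection{Model of computation}\label{ssec:model}

As in~\cite{ACCLM26}, classical computation is in real arithmetic, and matrix factorizations have polynomial cost. We charge $\poly(n)$ time for each of the following operations: a heterodyne measurement; a Gaussian unitary, possibly controlled by an ancilla qubit; and a threshold gate that flips an ancilla qubit if $N\le K$. We also allow ordinary circuits on the ancillas. Threshold gates implement the projective measurement $\{\Pi_K,I-\Pi_K\}$ in any frame. Taking $K=0$, they implement $\{\proj g,I-\proj g\}$ for any known pure Gaussian $g$. Controlled Gaussian unitaries are needed only in the last step of Theorem~\ref{thm:main}, to measure relative phases.

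\subsection{Primitives for moment tensors}

Define the Hermite tensors $H_j(x)\in(\R^d)^{\otimes j}$ as the symmetric tensors satisfying
\[
 e^{\langle z,x\rangle-|z|^2/2}=\sum_{j\ge0}\frac{\langle z^{\otimes j},H_j(x)\rangle}{j!}.
\]
For a symmetric matrix $Q$, put $Y_Q(x)=\langle Q,H_2(x)\rangle=x^\top Qx-\tr Q$.

\begin{lemma}[Hermite bounds]\label{lem:hermite}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $G=\cN(m,I+\Delta)$ with $|m|^2\le R$, $\|\Delta\|_F\le R$ and $R\ge1$. For every tensor $A$ of order $j\ge1$,
$\Ex_G\langle A,H_j(x)\rangle^2\le(16jR)^j\|A\|^2$.
\item If $\|Q\|_F=1$, then $Y_Q(x)^t$ is a sum of at most $(8t)^t$ terms of the form
$b\,\langle Q^{a_1}\otimes\dots\otimes Q^{a_s},H_{2s}(x)\rangle$, where $|b|\le1$, $0\le s\le t$, and the $a_i$ are positive integers.
\end{enumerate}
\end{lemma}

\begin{lemma}[Random contraction]\label{lem:contract}
There is a polynomial-time randomized algorithm which takes a nonzero tensor $T\in(\R^D)^{\otimes s}$ and outputs a unit vector $u\in\R^D$ with the following property. Suppose $K\ge1$ and $v_1,\dots,v_s$ are vectors of norm at most one with $|\langle T,v_1\otimes\dots\otimes v_s\rangle|\ge K^{-s}\|T\|$. Then, with probability at least $e^{-19sK^2}/(sD)$, we have $|\langle u,v_i\rangle|\ge1/(2K)$ for some $i$.
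\end{lemma}
\noindent These are proved in Appendices~\ref{app:hermite} and~\ref{app:contract}.

\section{List-decodable unsqueezing in polynomial time}\label{sec:unsqueeze}

This section removes the dependence on the energy, apart from the number of rounds.

\begin{theorem}[Unsqueezing]\label{thm:unsqueeze}
Let $\alpha,\delta\in(0,1/2]$. There is an algorithm which, given copies of an arbitrary state $\rho$, runs in time $\poly(n,1/\alpha,\log(1/\delta),\log\log E)$ and outputs at most $16/\alpha$ frames. For each fixed $g\in\cG_E$ with $F(\rho,g)\ge\alpha$, with probability at least $1-\delta$ we have $\kappa(g)\le(n/\alpha)^C$ in one of these frames.
\end{theorem}

\noindent Fix such a state $g$ for the rest of the section.

\subsection{The symplectic filter}

\begin{lemma}\label{lem:round}
Suppose that $\kappa(g)\le\kappa$ in the current frame, where $\kappa$ is known. From $O(n/\alpha)$ heterodyne outcomes one can compute, in time $\poly(n/\alpha)$, a frame in which $\kappa(g)\le(n/\alpha)^C\sqrt\kappa$ with probability at least $\alpha^2/5$.
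\end{lemma}

\begin{proof}
Set $a=\alpha/2$, $M=\lceil Cd/a\rceil$ and $w^2=300Md\kappa/a^3$. Draw outcomes $x_0,x_1,y_1,\dots,y_M$ and put $z_i=y_i-x_0$. Say that $z_i$ \emph{survives} if
\[
 |(x_1-x_0)^\top\Omega z_i|\le w .
\]
Let $W$ be the sum of $z_iz_i^\top$ over the survivors. If $W$ is singular, keep the current frame. Otherwise take a Williamson decomposition $W=S\Lambda S^\top$, and change frame by $x\mapsto S^{-1}(x-x_0)$.

Let $P$ and $G=\cN(m,\Sigma)$ be the heterodyne laws of $\rho$ and $g$, where $\Sigma=(V+I)/2$. By \eqref{eq:overlap}, the probability density $G'$ proportional to $\min(P,G)$ satisfies $aG'\le P$ and $aG'\le G$. We may therefore regard each outcome, independently with probability $a$, as an \emph{inlier} drawn from $G'$. Condition on $x_0$ and $x_1$ being inliers, which has probability $a^2$. By \eqref{eq:pure},
\[
 \Sigma^\sharp:=\Omega^\top\Sigma\Omega=(V^{-1}+I)/2 .
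\]

\emph{Upper bound on $W$.} Condition also on $x_0$ and the $y_i$. If $x_1$ were drawn from $G$, then $(x_1-x_0)^\top\Omega z_i$ would be Gaussian with variance $s_i^2=z_i^\top\Sigma^\sharp z_i$. Since $G'\le G/a$, the point $z_i$ survives with probability at most $w/(as_i)$. So, except with probability $0.01$, every survivor has $s_i\le100Mw/a$. As $z_iz_i^\top\preceq s_i^2(\Sigma^\sharp)^{-1}$, this gives
\begin{equation}\label{eq:Wupper}
 W\preceq M(100Mw/a)^2\,(\Sigma^\sharp)^{-1}.
\end{equation}

\emph{Lower bound on $W$.} For independent $x_0,x_1,y\sim G$, the quantity $(x_1-x_0)^\top\Omega(y-x_0)$ is a sum of three uncorrelated bilinear terms in the centered variables. Its second moment is
\[
 3\tr(\Sigma\Sigma^\sharp)=\tfrac34(2d+2\tr V)\le3d\kappa .
\]
For three inliers the second moment is at most $3d\kappa/a^3$. By Markov's inequality and a union bound, all inliers survive except with probability $0.01$. Also, except with probability $0.01$, at least $d$ of the $y_i$ are inliers.

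Consider the vectors $\Sigma^{-1/2}z_i$ for the first $d$ of these inliers. Given $x_0$ and the others, the component of one such vector along any unit direction has density at most $1/(a\sqrt{2\pi})$. Hence, except with probability $0.01$, each is at distance at least $a/(100d)$ from the span of the others. The matrix with these columns then has least singular value at least $a/(100d^{3/2})$, and
\begin{equation}\label{eq:Wlower}
 W\succeq10^{-4}a^2d^{-3}\,\Sigma .
\end{equation}

\emph{The new frame.} Let $U$ be either $V$ or $I$. Then $\Sigma\succeq U/2$ and $(\Sigma^\sharp)^{-1}\preceq2U$. By \eqref{eq:Wupper} and \eqref{eq:Wlower}, $b_1U\preceq W\preceq b_2U$ for scalars with $b_2/b_1\le(n/\alpha)^C\kappa$. The matrix $U'=S^{-1}US^{-\top}$ is again a pure covariance, so
\[
 b_1U'\preceq\Lambda=\Omega\Lambda\Omega^\top\preceq b_2\,\Omega U'\Omega^\top=b_2(U')^{-1}.
\]
Thus $\|U'\|_\op\le\sqrt{b_2/b_1}$. The case $U=V$ bounds the new covariance of $g$. Averaging the two cases gives $\|S^{-1}\Sigma S^{-\top}\|_\op\le\sqrt{b_2/b_1}$. Except with probability $0.01$ we have $|\Sigma^{-1/2}(m-x_0)|^2\le100d/a$, so the new mean satisfies $|S^{-1}(m-x_0)|^2\le(100d/a)\sqrt{b_2/b_1}$. All of these events hold with probability at least $0.95a^2\ge\alpha^2/5$.
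\end{proof}

\subsection{Pruning the list}

Repeating Lemma~\ref{lem:round} multiplies the number of frames by $\poly(1/\alpha)$. We need to shorten the list while keeping the bound on $\kappa(g)$ linear in its previous value. To do so, we keep a frame only if it captures weight of $\rho$ that the earlier frames missed.

\begin{lemma}\label{lem:prune}
Given $L$ frames and a number $\kappa\ge1$, one can select at most $16/\alpha$ of them in time $\poly(n,L,1/\alpha,\log(1/\delta))$ so that the following holds. If $\kappa(g)\le\kappa$ in one of the given frames, then with probability at least $1-\delta$ we have $\kappa(g)\le(n/\alpha)^C\kappa$ in one of the selected frames.
\end{lemma}

\begin{proof}
Let $K=\lceil32n\kappa/\alpha\rceil$, and associate with each frame its cutoff projector $\Pi_K$. Scan the frames in order. Suppose those with projectors $\Pi^{(1)},\dots,\Pi^{(j)}$ have been selected, and put $A_j=(I-\Pi^{(j)})\cdots(I-\Pi^{(1)})$. For the next projector $\Pi$, estimate $\tr(\Pi A_j\rho A_j^\dagger)$ to error $\alpha/16$ by performing the $j+1$ projective measurements in sequence on fresh copies. Select the frame if the estimate is at least $\alpha/8$. Abort if the list would exceed $16/\alpha$ frames.

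Assume that all estimates are accurate. Each selection decreases $\tr(A_j\rho A_j^\dagger)$ by at least $\alpha/16$, so we do not abort. Let $\Pi^*$ be the projector of a frame in which $\kappa(g)\le\kappa$. Markov's inequality gives $\|(I-\Pi^*)g\|\le\sqrt\alpha/8$.

Suppose for contradiction that every selected projector has $\|\Pi^{(i)}g\|\le\alpha^{3/2}/128$. Telescoping gives $\|A_j^\dagger g-g\|\le\sum_{i\le j}\|\Pi^{(i)}g\|\le\sqrt\alpha/8$ for all $j$. When $\Pi^*$ is examined,
\[
 \tr(\Pi^*A_j\rho A_j^\dagger)\ge\|\sqrt\rho A_j^\dagger\Pi^*g\|^2\ge\Big(\sqrt\alpha-\frac{\sqrt\alpha}8-\frac{\sqrt\alpha}8\Big)^2>\frac\alpha2 .
\]
So $\Pi^*$ is selected, although $\|\Pi^*g\|\ge1/2$. This is a contradiction. Hence some selected projector has $\|\Pi^{(i)}g\|>\alpha^{3/2}/128$, and Lemma~\ref{lem:anticonc} applies in its frame.
\end{proof}

\subsection{The algorithm and its analysis}

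\begin{proof}[Proof of Theorem~\ref{thm:unsqueeze}]
Start with the identity frame and the bound $\kappa_0=4E+2$, and perform $r=\lceil\log_2\log_2\kappa_0\rceil$ rounds. In a round with current bound $\kappa_j$, run Lemma~\ref{lem:round} independently $O(\alpha^{-2}\log(r/\delta))$ times in each frame of the list. Then prune the resulting frames by Lemma~\ref{lem:prune}, with failure probability $\delta/(2r)$. If $\kappa(g)\le\kappa_j$ in some frame before the round, then with probability at least $1-\delta/r$ we have $\kappa(g)\le\kappa_{j+1}:=D\sqrt{\kappa_j}$ in some frame after it, where $D=(n/\alpha)^C$. By induction, $\kappa_r\le D^2\kappa_0^{2^{-r}}\le2D^2$.
\end{proof}

\section{Weak agnostic learning}\label{sec:weak}

\begin{theorem}[Weak learner]\label{thm:weak}
Let $\alpha,\delta\in(0,1/2]$. There are a number $\beta=1/\qpoly(n/\alpha)$ and an algorithm which, given copies of an arbitrary state $\rho$, runs in time $\qpoly(n/\alpha)\poly(\log(1/\delta),\log\log E)$ and either outputs a pure Gaussian state or reports failure. With probability at least $1-\delta$, both of the following hold.
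\begin{enumerate}[label=(\roman*)]
\item If it outputs $\hat g$, then $F(\rho,\hat g)\ge\beta$.
\item If it reports failure, then $F(\rho,g)<\alpha$ for all $g\in\cG_E$.
\end{enumerate}
\end{theorem}

\noindent Throughout this section, $t$ is an even integer that exceeds both $\log d$ and a large universal constant. We will take $t=\Theta(\log(n/\alpha))$. A probability is \emph{noticeable} if it is at least $\exp(-t^C)$. If each of $t^C$ steps succeeds with noticeable probability given the success of the earlier ones, then all of them succeed with noticeable probability. Every subroutine call uses fresh samples and fresh randomness.

\subsection{Near-maximizers are visible in every direction}

\begin{definition}
A Gaussian law $G$ on $\R^d$ is \emph{visible} in a distribution $P$ if, for every unit vector $v$,
\[
 \int_{B_v}\min(P,G)\ge2e^{-t},\qquad\text{where }B_v=\big\{x:\langle v,x\rangle^2\ge c_0^2\,\Ex_{y\sim G}\langle v,y\rangle^2\big\}.
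\]
Here $c_0\in(0,1)$ is a universal constant, fixed in the next proof.
\end{definition}

\begin{lemma}\label{lem:visible}
Let $\sigma$ be a state and let $F_{\max}$ be the supremum of its fidelity with all pure Gaussian states. Let $g$ be a pure Gaussian state with $F:=F(\sigma,g)\ge\max\{F_{\max}/2,\,16e^{-t}\}$. Then, in every frame, the heterodyne law $G$ of $g$ is visible in the heterodyne law $P$ of $\sigma$.
\end{lemma}

\begin{proof}
The hypothesis does not depend on the frame, so fix one. For bounded $f:\R^d\to\C$, define
\[
 T_f=(2\pi)^{-n}\int f(x)\proj x\,dx .
\]
The map $\phi\mapsto(2\pi)^{-n/2}\langle x|\phi\rangle$ is an isometry into $L^2(\R^d)$, and $T_f$ is the compression of multiplication by $f$. Hence $T_1=I$ and $\|T_fg\|^2\le\Ex_G|f|^2$. The triangle inequality also gives
\begin{equation}\label{eq:toeplitz}
 \|\sqrt\sigma\,T_fg\|\le\int|f|\sqrt{PG}.
\end{equation}

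Fix a smooth compactly supported $\chi:\R\to[0,1]$ that equals one on $[-1,1]$. Fourier inversion of $\chi(y)e^{y^2}$ gives
\[
 \chi(y)=\int b(\tau)\,e^{i\tau y-y^2}\,d\tau,\qquad C_0:=\int|b(\tau)|\,d\tau<\infty .
\]
Set $c_0=1/(4C_0^2)$. Given $v$, let $y=y(x)$ be $\langle v,x\rangle$ rescaled so that $\Ex_Gy^2=c_0^{-2}$. Then $B_v=\{|y|\ge1\}$. Put $f_\tau(x)=e^{i\tau y-y^2}$.

The heterodyne marginal along $v$ is the law of $X_v$ convolved with $\cN(0,1/2)$. So $T_{f_\tau}$ is a complex Gaussian function of the quadrature $X_v$. After a passive rotation that makes $X_v$ a position coordinate, it multiplies the wavefunction by the exponential of a quadratic. Therefore $T_{f_\tau}g$ is a scalar multiple of a pure Gaussian state. If $y\sim\cN(\mu,s^2)$ under $G$, its squared norm is at most
\[
 \Ex_Ge^{-2y^2}=\frac{e^{-2\mu^2/(1+4s^2)}}{\sqrt{1+4s^2}}\le\frac1{\sqrt{1+4s^2+4\mu^2}}\le\frac{c_0}2 .
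\]
By the definition of $F_{\max}$, it follows that $\|\sqrt\sigma\,T_{f_\tau}g\|^2\le c_0F_{\max}/2\le c_0F$. Integrating over $\tau$,
\[
 \|\sqrt\sigma\,T_{\chi(y)}g\|\le C_0\sqrt{c_0F}=\sqrt F/2 .
\]
Hence $\|\sqrt\sigma\,T_{1-\chi(y)}g\|\ge\sqrt F/2$. By \eqref{eq:toeplitz}, $\int_{B_v}\sqrt{PG}\ge\sqrt F/2$, and \eqref{eq:overlap} gives $\int_{B_v}\min(P,G)\ge F/8\ge2e^{-t}$.
\end{proof}

\subsection{Finding a correlated direction}

This subsection and the next are classical. We have samples from $P$ and a number $R$, and there is an unknown Gaussian law
\begin{equation}\label{eq:setting}
 G=\cN(m,I+\Delta),\qquad|m|^2\le R,\qquad\|\Delta\|_F\le R .
\end{equation}
For a heterodyne law, $\Delta=(V-I)/2$. The following procedure finds something correlated with any quadratic form that is large on part of the overlap of $P$ and $G$. It is not told the form.

\begin{lemma}\label{lem:correlate}
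Assume \eqref{eq:setting}. Let $\theta\in(0,1]$, suppose $R\ge(t/\theta)^{10}$, and put $\gamma(\theta)=\frac12(\theta/t)^{10}$. There is a procedure, using $e^{O(t^2)}$ samples and time, which outputs a symmetric matrix $U$ with $\|U\|_F\le1$ and a unit vector $u$ such that the following holds. For every fixed symmetric $Q$ with $\|Q\|_F=1$ and
\begin{equation}\label{eq:signal}
 \int_{|Y_Q|\ge\theta R}\min(P,G)\ge e^{-t},
\end{equation}
with probability at least $\exp(-(t/\theta)^C)$ we have
\[
 |\langle U,Q\rangle|\ge\gamma(\theta)\qquad\text{or}\qquad|Qu|\ge\gamma(\theta).
\]
If $Q=vv^\top$, then the second alternative holds with this probability.
\end{lemma}

\begin{proof}
\emph{The inliers.} Let $G'$ be the probability density proportional to $\min(P,G)\mathbf 1[|Y_Q|\ge\theta R]$. Then $e^{-t}G'\le P$ and $e^{-t}G'\le G$, so each sample is an inlier drawn from $G'$ with probability $e^{-t}$. Define the feature vector
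\[
 \Phi(x)=\big(R^{-s}H_{2s}(x)\big)_{s=0}^t,
\]
of dimension $D\le(t+1)d^{2t}=e^{O(t^2)}$. By Lemma~\ref{lem:hermite}(i), every unit vector $A$ satisfies
\[
 \Ex_{G'}\langle A,\Phi\rangle^2\le e^t(t+1)(32t)^{2t}\le b^2,\qquad b:=t^{2t}.
\]
In particular $\Ex_{G'}\|\Phi\|^2\le Db^2$. Draw $M=\lceil Ce^tD\rceil$ samples $x_i$. With probability $0.9$, the set $\mathcal I$ of inliers has size $k\ge e^{-t}M/2\ge D$. Given $\mathcal I$, symmetrization and the contraction inequality for Rademacher sums~\cite{LT91} give
\[
 \Ex\sup_{\|A\|\le1}\frac1k\sum_{i\in\mathcal I}|\langle A,\Phi(x_i)\rangle|\le b+4\sqrt{Db^2/k}\le5b .
\]
So the supremum is at most $50b$ with probability $0.9$. Assume both events.

\emph{Filtering.} Start with weights $w_i=1$, and write $T=\frac1M\sum_iw_i\Phi(x_i)$. While $\|T\|>100b$, compute the scores $\tau_i=\max\{0,\langle T,\Phi(x_i)\rangle\}/\|T\|$ and multiply each positive weight $w_i$ by $1-\tau_i/\tau_{\max}$. Here $\tau_{\max}$ is the largest score of a point of positive weight. Each iteration sets a weight to zero, so there are at most $M$ iterations. In each of them,
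\[
 \sum_iw_i\tau_i\ge M\|T\|>100bM,\qquad\sum_{i\in\mathcal I}w_i\tau_i\le50bk .
\]
The inliers therefore account for at most a fraction $k/(2M)$ of the weight removed. At most $M$ is removed in total. At the end, $\sum_{i\in\mathcal I}w_i\ge k/2$ and $\|T\|\le100b\le t^{3t}$.

\emph{A correlated block.} Write $T=(T_0,\dots,T_t)$. Since $t$ is even and every inlier has $|Y_Q|\ge\theta R$,
\[
 \frac1M\sum_iw_iY_Q(x_i)^t\ge\frac{e^{-t}}4(\theta R)^t .
\]
By Lemma~\ref{lem:hermite}(ii), there are $s\le t$ and a tensor $Z=Q^{a_1}\otimes\dots\otimes Q^{a_s}$ with
\[
 R^s|\langle T_s,Z\rangle|\ge\frac14\Big(\frac{\theta R}{8et}\Big)^t\ge\Big(\frac{\theta R}{t^2}\Big)^t .
\]
As $|\langle T_s,Z\rangle|\le t^{3t}$, we get $R^{t-s}\le(t^5/\theta)^t\le R^{t/2}$, so $s\ge t/2$. With $K=(t/\theta)^{10}$, it follows that $T_s\neq0$ and
\[
 |\langle T_s,Z\rangle|\ge(\theta/t^2)^t\ge(\theta/t^5)^t\|T_s\|\ge K^{-s}\|T_s\| .
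\]

\emph{The output.} Guess $s\in\{1,\dots,t\}$ uniformly, and apply Lemma~\ref{lem:contract} to $T_s$, viewed as a tensor of order $s$ over $\R^{d\times d}$. (If the guessed block is zero, output anything.) Let $U$ be the symmetric part of the resulting matrix. Let $u$ be a uniformly random member of an orthonormal eigenbasis $u_1,\dots,u_d$ of $U$. With probability at least $\exp(-(t/\theta)^C)$, we have $|\langle U,Q^a\rangle|\ge1/(2K)=\gamma(\theta)$ for some $a\ge1$.

If $a=1$, the first alternative holds. If $a\ge2$, then $|u_i^\top Q^au_i|\le|Qu_i|^2$, and $\sum_i|Qu_i|^2=1$. Cauchy--Schwarz gives
\[
 \gamma(\theta)\le\Big(\sum_i|Qu_i|^4\Big)^{1/2}\le\max_i|Qu_i| .
\]
So the second alternative holds with conditional probability at least $1/d\ge e^{-t}$. Finally, if $Q=vv^\top$ then $Q=Q^2$, and we may always take $a\ge2$.
\end{proof}

\subsection{Estimation to constant relative error}

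We first recover the mean and the large eigenvectors of $\Delta$, one vector at a time. This is where visibility is used.

\begin{lemma}\label{lem:vector}
Assume \eqref{eq:setting}, with $G$ visible in $P$. Let $\eta\in(0,1/2]$ and $R\ge(t/\eta)^C$. There is a procedure, using $e^{O(t^2)}\poly(1/\eta)$ samples and time, which outputs a vector $\hat a$ such that the following holds. For each fixed vector $a$ with $|a|^2\le R$ and $aa^\top\preceq\Ex_Gxx^\top$, we have $|\hat a-a|\le2\eta\sqrt R$ with probability at least $\exp(-(t/\eta)^C)$.
\end{lemma}

\begin{proof}
Set $\theta=c_0^2\eta^2/2$, $\gamma=\gamma(\theta)$ and $s=\lceil2\gamma^{-2}\log(1/\eta)\rceil$. Run Lemma~\ref{lem:correlate} a total of $s$ times, and let $\cV$ be the span of the vectors $u$ obtained so far. At the end, output a uniformly random point in the ball of radius $2\sqrt R$ in $\cV$.

Before a given run, let $a^\perp$ be the component of $a$ orthogonal to $\cV$. Suppose $|a^\perp|>\eta\sqrt R$, and put $v=a^\perp/|a^\perp|$. Then $\Ex_G\langle v,x\rangle^2\ge\langle v,a\rangle^2>\eta^2R$. On $B_v$ we thus have $Y_{vv^\top}\ge c_0^2\eta^2R-1\ge\theta R$, so visibility gives \eqref{eq:signal} for $Q=vv^\top$. With probability at least $\exp(-(t/\eta)^C)$, the run returns $u$ with $|\langle u,v\rangle|\ge\gamma$. Adding $u$ to $\cV$ then multiplies $|a^\perp|^2$ by at most $1-\gamma^2$.

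If this happens in every run that starts with $|a^\perp|>\eta\sqrt R$, then $|a^\perp|\le\eta\sqrt R$ at the end. The output is within $\eta\sqrt R$ of the projection of $a$ onto $\cV$ with probability at least $(\eta/2)^s$.
\end{proof}

\noindent Away from these vectors the covariance has small operator norm, so quadratic forms concentrate. This lets us apply Lemma~\ref{lem:correlate} to the rest of $\Delta$, which may have large rank.

\begin{proposition}\label{prop:estimate}
There is a universal constant $C_1$ such that the following holds. Assume \eqref{eq:setting}, with $G$ visible in $P$ and $R\ge t^{C_1}$. Using $e^{O(t^2)}$ samples and time, one can output $\hat m$ and a symmetric $\hat\Delta$ such that, with noticeable probability,
\begin{equation}\label{eq:estimate}
 |\hat m-m|^2\le R/100,\qquad\|\hat\Delta-\Delta\|_F\le R/100 .
\end{equation}
\end{proposition}

\begin{proof}
Choose the parameters in the order
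\[
 \eps_0=10^{-3},\quad\gamma=\gamma(\eps_0/2),\quad s=\lceil2\gamma^{-2}\log(1/\eps_0)\rceil,\quad\theta=\frac{\eps_0}{t^2+s+2},\quad\eta=\frac{\theta^3}6 .
\]
All of them lie between $t^{-C}$ and $t^C$. Take $C_1$ large enough that $\theta R\ge1$ and that Lemmas~\ref{lem:correlate} and~\ref{lem:vector} apply with parameters $\eps_0/2$ and $\eta$, respectively.

\emph{The large eigenvalues.} Let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of $\Delta$ exceeding $\theta R$, with orthonormal eigenvectors $e_i$. Then $r\le\theta^{-2}$. Put $a_i=\sqrt{\lambda_i}\,e_i$, $\Delta_1=\sum_ia_ia_i^\top$ and $\Delta_2=\Delta-\Delta_1$. Since $\Delta\succeq-I$, we have $\|\Delta_2\|_\op\le\theta R$.

Each of $m,a_1,\dots,a_r$ satisfies the hypotheses of Lemma~\ref{lem:vector}, because $\Ex_Gxx^\top=I+\Delta+mm^\top$. Guess $r$ uniformly and run that lemma $r+1$ times. With noticeable probability we obtain $\hat m,\hat a_1,\dots,\hat a_r$, each with error at most $2\eta\sqrt R$. Assume so. Then $\hat\Delta_1=\sum_i\hat a_i\hat a_i^\top$ satisfies
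\begin{equation}\label{eq:big}
 \|\hat\Delta_1-\Delta_1\|_F\le6r\eta R\le\theta R,\qquad|\hat m-m|^2\le\theta R .
\end{equation}

\emph{The remaining eigenvalues.} Run Lemma~\ref{lem:correlate} with parameter $\eps_0/2$ a total of $s$ times, obtaining pairs $(U_j,u_j)$. At each stage, let $\cV$ be the span of $\hat m$, the $\hat a_i$, and the $u_j$ obtained so far. Let $\Pi_\perp$ project onto $\cV^\perp$, and let
\[
 \cL=\operatorname{span}\{U_j\}+\{X=X^\top:\Pi_\perp X\Pi_\perp=0\}.
\]
Let $\Psi\le R$ be the Frobenius distance from $\Delta$ to $\cL$. We claim that if $\Psi>\eps_0R$, then the next run multiplies $\Psi^2$ by at most $1-\gamma^2$ with noticeable probability.

Let $Q$ be the normalized component of $\Delta$ orthogonal to $\cL$. Then $Q=\Pi_\perp Q\Pi_\perp$ and $\langle Q,\Delta\rangle=\Psi$. Since $\Pi_\perp$ annihilates $\hat m$ and the $\hat a_i$, \eqref{eq:big} gives
\[
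 |\Pi_\perp m|^2\le\theta R,\qquad\|\Pi_\perp\Delta_1\Pi_\perp\|_F\le\theta R,\qquad\|\Pi_\perp(I+\Delta)\Pi_\perp\|_\op\le3\theta R .
\]
Under $G$, the polynomial $Y_Q$ therefore has mean $\Psi+m^\top Qm\ge3\eps_0R/4$ and variance at most $C(\theta R)^2$. The tail bound for quadratic polynomials of a Gaussian vector~\cite[Theorem 6.7]{Jan97} yields
\[
 \Pr\nolimits_G\big[|Y_Q|<\eps_0R/2\big]\le Ce^{-c\eps_0/\theta}\le Ce^{-ct^2}\le e^{-t}.
\]
Visibility implies $\int\min(P,G)\ge2e^{-t}$, so \eqref{eq:signal} holds with parameter $\eps_0/2$. If the run succeeds for $Q$, the enlarged space $\cL$ contains a matrix of norm at most one whose inner product with $Q$ is at least $\gamma$ in absolute value. In the first alternative this matrix is $U$. In the second it is $(uw^\top+wu^\top)/2$ with $w=Qu/|Qu|$. This proves the claim.

With noticeable probability, then, $\Psi\le\eps_0R$ after the $s$ runs. Equivalently, $\Pi_\perp\Delta\Pi_\perp$ is within $\eps_0R$ of the span of the matrices $\Pi_\perp U_j\Pi_\perp$. Draw $\hat\Delta_2$ uniformly from the Frobenius ball of radius $2R$ in this span. With probability at least $(\eps_0/2)^s$,
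\[
 \|\hat\Delta_2-\Pi_\perp\Delta\Pi_\perp\|_F\le2\eps_0R .
\]

\emph{The total error.} Output $\hat m$ and $\hat\Delta=\hat\Delta_1+\hat\Delta_2$. We must check that compressing by $\Pi_\perp$ loses little of $\Delta_2$. Let $\Pi_e=\sum_ie_ie_i^\top$. Since $|\Pi_\perp e_i|\le2\eta/\sqrt\theta$,
\[
 \|(I-\Pi_e)(I-\Pi_\perp)\|_F^2=\dim\cV-r+\sum_i|\Pi_\perp e_i|^2\le s+2 .
\]
As $\Delta_2=\Delta_2(I-\Pi_e)$, this gives
\[
 \|\Delta_2-\Pi_\perp\Delta_2\Pi_\perp\|_F\le2\|\Delta_2(I-\Pi_\perp)\|_F\le2\theta R\sqrt{s+2}\le2\eps_0R .
\]
Finally,
\[
 \Delta-\hat\Delta=(\Delta_1-\hat\Delta_1)+(\Delta_2-\Pi_\perp\Delta_2\Pi_\perp)-\Pi_\perp\Delta_1\Pi_\perp+(\Pi_\perp\Delta\Pi_\perp-\hat\Delta_2),
\]
which has norm at most $2\theta R+4\eps_0R\le R/100$.
\end{proof}

\subsection{Contracting toward the vacuum}

The estimate $\hat\Delta$ may be far off in individual directions, so undoing all of the estimated squeezing could make matters worse. We undo at most a factor of two in each mode.

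\begin{lemma}\label{lem:shrink}
Let $g$ be a pure Gaussian state whose heterodyne law satisfies \eqref{eq:setting}. Given estimates satisfying \eqref{eq:estimate}, one can compute in time $\poly(n)$ a frame in which this law satisfies \eqref{eq:setting} with $4R/5$ in place of $R$.
\end{lemma}

\begin{proof}
We first round the estimate to a pure covariance. Let $f(x)=x+\sqrt{1+x^2}$. By \eqref{eq:pure}, $\Delta-\Omega\Delta\Omega^\top=(V-V^{-1})/2$, so $V=f(\Delta-\Omega\Delta\Omega^\top)$. Set $\hat V=f(\hat\Delta-\Omega\hat\Delta\Omega^\top)$. Conjugation by $\Omega$ negates the argument, and $f(-x)=1/f(x)$, so $\hat V$ satisfies \eqref{eq:pure}. The function $f$ is $2$-Lipschitz, and hence is $2$-Lipschitz on symmetric matrices in Frobenius norm. Therefore $\|\hat V-V\|_F\le4R/100$.

Let $[\lambda]$ be the point of $[1/2,2]$ nearest to $\lambda$, and let $S=[\hat V]^{-1/2}$ in the sense of functional calculus. Since $[1/\lambda]=1/[\lambda]$, we have $\Omega S\Omega^\top=S^{-1}$. Thus $S$ is symplectic, and $\|S\|_\op^2\le2$. Change frame by $x\mapsto S(x-\hat m)$. The new mean has squared norm at most $R/50$.

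The eigenvalues of $\hat V$ come in pairs $(\lambda,1/\lambda)$ with $\lambda\ge1$. In $S\hat VS$, such a pair becomes $(1,1)$ if $\lambda\le2$, and $(\lambda/2,2/\lambda)$ otherwise. In the second case,
\[
 (\lambda/2-1)^2+(1-2/\lambda)^2\le2(\lambda/2-1)^2\le(\lambda-1)^2/2 .
\]
Hence $\|S\hat VS-I\|_F\le\|\hat V-I\|_F/\sqrt2$. Using $\|V-I\|_F\le2R$,
\[
 \|SVS-I\|_F\le\frac{2.04R}{\sqrt2}+2\cdot0.04R<\frac{8R}5 .
\]
The new matrix $\Delta$ is $(SVS-I)/2$, which proves the lemma.
\end{proof}

\subsection{The algorithm and its analysis}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Let $t$ be the least even integer exceeding $C\log(n/\alpha)$. Run Theorem~\ref{thm:unsqueeze} with failure probability $\delta/3$, and let $\kappa_1=(n/\alpha)^C$ be its bound. Report failure if its list is empty. Put $K_0=\lceil2n\kappa_1/\alpha\rceil$, and let $R_0$ be a sufficiently large constant power of $n/\alpha$. One \emph{trial} consists of the following steps.
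\begin{enumerate}
\item Choose a frame uniformly from the list, and call it the base frame. In it, define $\sigma=\Pi_{K_0}\rho\Pi_{K_0}/p$, where $p=\tr(\Pi_{K_0}\rho)$. Prepare copies of $\sigma$ by postselection, abandoning the trial if some copy takes more than $e^t$ attempts.
\item Set $R=R_0$. While $R\ge t^{C_1}$, apply Proposition~\ref{prop:estimate} to heterodyne outcomes of $\sigma$ in the current frame, change frame by Lemma~\ref{lem:shrink}, and replace $R$ by $4R/5$.
\item In the final frame, let $g'$ be the coherent state with mean drawn from $\cN(0,I/n)$.
\item In the base frame, let $\hat g=e^{i\vartheta N}g'$ with $\vartheta$ uniform in $[0,2\pi)$. Output $\hat g$.
\end{enumerate}
Step 2 has $O(t)$ iterations, so a trial takes time $e^{O(t^2)}$. Suppose some $g\in\cG_E$ has $F(\rho,g)\ge\alpha$, and that the list contains a frame in which $\kappa(g)\le\kappa_1$. We show that $\Ex F(\rho,\hat g)\ge\exp(-t^C)$, counting abandoned trials as zero.

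\emph{Choosing the target.} With probability at least $\alpha/16$, the base frame has $\kappa(g)\le\kappa_1$. Then $\|(I-\Pi_{K_0})g\|\le\sqrt\alpha/2$ by Markov's inequality, so $\|\sqrt\rho\,\Pi_{K_0}g\|^2\ge\alpha/4$. It follows that $p\ge\alpha/4$ and $F(\sigma,g)\ge\alpha/4$. The waiting times in step 1 are independent of the measurements on $\sigma$, and the trial is abandoned with probability at most $e^{O(t^2)}\exp(-\alpha e^t/4)\le1/2$.

Let $g_*$ be a pure Gaussian state whose fidelity with $\sigma$ is at least half the supremum over all pure Gaussian states. Then $F(\sigma,g_*)\ge\alpha/8\ge16e^{-t}$. Since $\sigma\preceq\Pi_{K_0}$, we have $\|\Pi_{K_0}g_*\|^2\ge\alpha/8$. By Lemma~\ref{lem:anticonc}, $\kappa(g_*)\le(n/\alpha)^C$. So the heterodyne law of $g_*$ satisfies \eqref{eq:setting} with $R=R_0$.

\emph{Reaching few photons.} By Lemma~\ref{lem:visible}, this law is visible in that of $\sigma$ in every frame. Hence all iterations of step 2 succeed for $g_*$ with noticeable probability. In the final frame, \eqref{eq:setting} holds with $R<t^{C_1}$. Since $\lambda+1/\lambda-2\le(\lambda-1)^2$ for $\lambda\ge1$, we have $\tr V-d\le\|V-I\|_F^2$, and so $\nu(g_*)\le R^2+R$.

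By Fact~\ref{fact:cutoff}, there is $K\le t^C$ with $\|(I-\Pi_K)g_*\|\le\frac12\sqrt{\alpha/8}$ in this frame. Therefore
\[
 \tr(\sigma\Pi_K)\ge\|\sqrt\sigma\,\Pi_Kg_*\|^2\ge\alpha/32 .
\]

\emph{Rounding.} In the final frame, the average of $\proj{g'}$ is the thermal state with $1/n$ photons per mode. Thus
\[
 \Ex\proj{g'}=(1+1/n)^{-n}(n+1)^{-N}\succeq e^{-1}(n+1)^{-K}\,\Pi_K,
\]
and $\Ex F(\sigma,g')\ge\exp(-t^C)$. Now work in the base frame, and let $g'_j$ be the $j$-photon component of $g'$. Averaging over $\vartheta$ and applying Cauchy--Schwarz,
\[
 \Ex_\vartheta F(\rho,e^{i\vartheta N}g')=\sum_{j\ge0}\|\sqrt\rho\,g'_j\|^2\ge\frac{\|\sqrt\rho\,\Pi_{K_0}g'\|^2}{K_0+1}=\frac{p\,F(\sigma,g')}{K_0+1}.
\]
Altogether, $\Ex F(\rho,\hat g)\ge4\beta$ for $\beta=\exp(-t^C)$.

\emph{Amplification.} Fidelities are at most one, so a trial has $F(\rho,\hat g)\ge2\beta$ with probability at least $2\beta$. Run $O(\beta^{-1}\log(1/\delta))$ trials. Estimate the fidelity of each output to error $\beta/2$, with total failure probability $\delta/3$. Return any output whose estimate is at least $3\beta/2$, and report failure if there is none. Accurate estimates give (i) for every $\rho$. When $g$ exists, the algorithm returns a state with probability at least $1-\delta$, which gives (ii).
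\end{proof}

\section{From weak learning to Gaussian decompositions}\label{sec:boost}

\subsection{Boosting}

For pure Gaussian states $g_1,\dots,g_J$, let $\Gamma$ be the map $c\mapsto\sum_jc_jg_j$ on $\C^J$, and put
\[
 A=(I+\Gamma\Gamma^\dagger)^{-1}=\Big(I+\sum_j\proj{g_j}\Big)^{-1}.
\]
We think of $A\rho A$ as the part of $\rho$ that the list has not explained.

\begin{theorem}[Gaussian decomposition]\label{thm:boost}
Let $\alpha,\delta\in(0,1/2]$. Given copies of an arbitrary state $\rho$, one can compute pure Gaussian states $g_1,\dots,g_J$ with $J\le\qpoly(n/\alpha)$, in time $\qpoly(n/\alpha)\poly(\log(1/\delta),\log\log E)$, such that with probability at least $1-\delta$,
\begin{equation}\label{eq:regular}
 \|\sqrt\rho\,Ag\|^2\le\alpha\qquad\text{for all }g\in\cG_E .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Applying $A$.} Say that a circuit realizes a contraction $X$ if it has a designated measurement outcome whose Kraus operator is $X$. A threshold gate realizes $I-\proj{g_j}$. Products of realized operators are realized by composition, and convex combinations by the linear combination of unitaries technique~\cite{CW12}. We have
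\[
 A=\frac1{J+1}\sum_{i\ge0}\Big(\frac J{J+1}\Big)^iX^i,\qquad X=\frac1J\sum_{j=1}^J\big(I-\proj{g_j}\big).
\]
Truncating this convex combination realizes $A$ to operator-norm error $\zeta$ in time $\poly(n,J,\log(1/\zeta))$. We take $\zeta$ to be a small multiple of $\delta$ divided by the total number of uses. This changes the distribution of the whole run by at most $\delta/2$, so we may treat $A$ as exact.

\emph{The loop.} Start with $J=1$ and $g_1$ the vacuum. Estimate $q=\tr(A\rho A)$ to error $\alpha/4$. If the estimate is at most $3\alpha/4$, stop; then $q\le\alpha$ and \eqref{eq:regular} holds. Otherwise $q\ge\alpha/2$, and we can prepare copies of $A\rho A/q$ by postselection. Run Theorem~\ref{thm:weak} on this state. If it reports failure, stop; then $\|\sqrt\rho Ag\|^2\le q\alpha\le\alpha$ for all $g\in\cG_E$. If it outputs $\hat g$, append $\hat g$ to the list and repeat.

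When $\hat g$ is appended, $\langle\hat g|A\rho A|\hat g\rangle\ge\alpha\beta/2$. By the Sherman--Morrison formula, $\tr(\rho A)$ decreases by
\[
 \frac{\langle\hat g|A\rho A|\hat g\rangle}{1+\langle\hat g|A|\hat g\rangle}\ge\frac{\alpha\beta}4 .
\]
Since $0\le\tr(\rho A)\le1$, at most $4/(\alpha\beta)$ states are appended. We cap the loop accordingly, and give the estimation, the postselection and the weak learner in each iteration failure probability $c\alpha\beta\delta$. A union bound completes the proof.
\end{proof}

\subsection{Main result}

\begin{theorem}[Agnostic tomography of Gaussian superpositions]\label{thm:main}
Let $\rho$ be an arbitrary $n$-mode state, let $\xi\ge1$, and let $\eps,\delta\in(0,1/2]$. There is an algorithm using
\[
 \qpoly(n\xi/\eps)\cdot\poly\big(\log(1/\delta),\log\log E\big)
\]
copies and time which outputs $J\le\qpoly(n\xi/\eps)$ pure Gaussian states $g_j$, together with the coefficients of a unit vector $\hat\phi=\sum_jc_jg_j$ and of a Hermitian operator $\hat\rho=\sum_{i,j}Z_{ij}|g_i\rangle\langle g_j|$. With probability at least $1-\delta$, all of the following hold.
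\begin{enumerate}[label=(\roman*)]
\item $F(\rho,\hat\phi)\ge F(\rho,\phi)-\eps$ for every $\phi\in\cS(\xi,E)$.
\item $|\langle\phi|\hat\rho|\phi\rangle-F(\rho,\phi)|\le\eps$ for every $\phi\in\cS(\xi,E)$.
\item If $\rho$ is a mixture of at most $\xi$ states from $\cS(\xi,E)$, then $\|\hat\rho-\rho\|_1\le\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
Run Theorem~\ref{thm:boost} with $\alpha=(\eps/4)^4/\xi^2$ and failure probability $\delta/2$. By \eqref{eq:regular}, the triangle inequality and continuity,
\begin{equation}\label{eq:extent}
 \|\sqrt\rho\,A\phi\|\le\sqrt{\xi\alpha}\le\eps/4\qquad\text{for all }\phi\in\cS(\xi,E).
\end{equation}
Put $B=\Gamma(I+\Gamma^\dagger\Gamma)^{-1}$ and $\Lambda=I-A=B\Gamma^\dagger=\Gamma B^\dagger$. Then $\|B\|_\op\le1/2$ and $0\preceq\Lambda\preceq I$. Both $\|\sqrt\rho\,\phi\|$ and $\|\sqrt\rho\,\Lambda\phi\|$ are at most one, so \eqref{eq:extent} gives
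\begin{equation}\label{eq:sandwich}
 \big|\langle\phi|\Lambda\rho\Lambda|\phi\rangle-F(\rho,\phi)\big|\le\eps/2 .
\end{equation}

\emph{The remaining measurements.} Fix Gaussian unitaries $U_j$, including their phases, with $g_j=U_j|0\rangle$. The entries of the Gram matrix $\Gamma^\dagger\Gamma$ are explicit Gaussian integrals. To estimate the entries $\langle g_i|\rho|g_j\rangle$ of $M=\Gamma^\dagger\rho\Gamma$, prepare a qubit in $|+\rangle$ and apply $U_i^\dagger$ or $U_j^\dagger$ according to its value. Then test the modes for the vacuum, and measure the qubit in the $X$ or $Y$ basis. Using $\poly(J/\eps)\log(1/\delta)$ copies, we obtain a Hermitian $\hat M$ with $\|\hat M-M\|_1\le\eps/4$, except with probability $\delta/2$.

\emph{Proof of (i).} Let $\hat c$ maximize $c^\dagger\hat Mc$ subject to $\|c\|^2+\|\Gamma c\|^2\le1$. This is a generalized eigenvalue problem of size $J$. Output $\hat\phi=\Gamma\hat c/\|\Gamma\hat c\|$, or $g_1$ if $\Gamma\hat c=0$. For $\phi\in\cS(\xi,E)$, the vector $c=B^\dagger\phi$ is feasible, since $\|c\|^2+\|\Gamma c\|^2=\langle\phi|\Lambda|\phi\rangle\le1$. It satisfies $\Gamma c=\Lambda\phi$. Using $\|\Gamma\hat c\|\le1$ and \eqref{eq:sandwich},
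\[
 F(\rho,\hat\phi)\ge\hat c^\dagger M\hat c\ge c^\dagger Mc-\eps/2\ge F(\rho,\phi)-\eps .
\]

\emph{Proof of (ii).} Output $\hat\rho=B\hat MB^\dagger$. Since $\Lambda\rho\Lambda=BMB^\dagger$, we have $\|\hat\rho-\Lambda\rho\Lambda\|_1\le\eps/16$. Now apply \eqref{eq:sandwich}.

\emph{Proof of (iii).} Write $\rho=\sum_ip_i\proj{\phi_i}$ with at most $\xi$ terms. By \eqref{eq:extent}, $p_i\langle\phi_i|A|\phi_i\rangle^2\le\|\sqrt\rho A\phi_i\|^2\le\xi\alpha$. Hence
\[
 \tr(\rho A)\le\sqrt{\xi\alpha}\sum_i\sqrt{p_i}\le\xi\sqrt\alpha=(\eps/4)^2 .
\]
Since $\rho-\Lambda\rho\Lambda=A\rho+\Lambda\rho A$ and $A^2\preceq A$, Cauchy--Schwarz gives $\|\rho-\Lambda\rho\Lambda\|_1\le2\sqrt{\tr(\rho A)}\le\eps/2$. Together with $\|\hat\rho-\Lambda\rho\Lambda\|_1\le\eps/16$, this proves (iii).
\end{proof}

\noindent We finish by recording that the output cannot be required to be a single Gaussian state.

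\begin{corollary}[Proper versus improper learning]\label{cor:separation}
For $\eps=1/\poly(n)$ and $E=\poly(n)$, improper agnostic tomography of $\cG_E$ to error $\opt+\eps$ is possible in time $\qpoly(n)$. Proper agnostic tomography in this time is impossible unless every problem in $\mathrm{NP}$ has a bounded-error quantum algorithm running in quasi-polynomial time.
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:main}(i) with $\xi=1$. For the second, the reduction in~\cite[Section 6]{ACCLM26} computes the clique number of an $n$-vertex graph using a proper learner with $\eps=\Theta(n^{-5})$. Its input state is efficiently preparable, has at most two photons, and has fidelity $\Omega(1/n)$ with some pure Gaussian state. By Lemma~\ref{lem:anticonc}, every Gaussian state of fidelity $\Omega(1/n)$ with this input has $\poly(n)$ photons on average. So a learner for $\cG_E$ with $E=\poly(n)$ suffices for the reduction.
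\end{proof}

\appendix

\section{Deferred proofs}

\subsection{Proof of Lemma~\ref{lem:anticonc}}\label{app:anticonc}

\begin{proof}
Let $\phi=\Pi_Kg/\|\Pi_Kg\|$. Fix a unit vector $v$ and set $w^2=4(2K+1)/\gamma$. Since $\langle\phi|X_v^2|\phi\rangle\le2K+1$, the event $|X_v|>w$ has probability at most $\gamma/4$ in the state $\phi$. Splitting the inner product according to this event,
\[
 \sqrt\gamma\le|\langle\phi|g\rangle|\le\big\|\mathbf 1[|X_v|\le w]\,g\big\|+\sqrt\gamma/2 .
\]
So the law $\cN(\mu,s^2)$ of $X_v$ in the state $g$ gives mass at least $\gamma/4$ to $[-w,w]$. Bounding its density gives $s\le4w/\gamma$, and Chebyshev's inequality gives $|\mu|\le w+2s/\sqrt\gamma$. Hence $\mu^2+s^2\le Cw^2/\gamma^3\le CK/\gamma^4$. Maximizing over $v$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hermite}}\label{app:hermite}

\begin{proof}
Write $e_z(x)=e^{\langle z,x\rangle-|z|^2/2}$. A set of $2j$ slots has at most $4^j(2j)^j=(8j)^j$ partial matchings.

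(i) The Gaussian moment generating function gives
\[
 \Ex_G[e_ze_w]=\exp\Big(\langle z+w,m\rangle+\tfrac12(z+w)^\top\Delta(z+w)+\langle z,w\rangle\Big).
\]
Differentiate $j$ times in $z$ and $j$ times in $w$ at zero. This expresses $\Ex_G[H_j\otimes H_j]$ as a sum over labelled partial matchings of $j$ left slots and $j$ right slots. An unmatched slot carries $m$. A matched pair carries either $\Delta$ or $I$, and $I$ is allowed only between a left slot and a right slot. There are at most $2^j(8j)^j$ terms.

Consider the inner product of $A\otimes A$ with a term that has $i$ copies of $I$. Contracting the two copies of $A$ along these $i$ pairs is a matrix product, so the result has Frobenius norm at most $\|A\|^2$. It is paired with a tensor product of copies of $m$ and $\Delta$ on $2j-2i$ slots, which has norm at most $R^{j-i}\le R^j$. Summing over the terms proves (i).

(ii) We have
\[
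 e_{z_1}\cdots e_{z_t}=\exp\Big(\sum_{i<j}\langle z_i,z_j\rangle\Big)\,e_{z_1+\dots+z_t}.
\]
Differentiate twice in each $z_i$ at zero. This expresses $H_2^{\otimes t}$ as a sum over partial matchings of $2t$ slots that never match two slots of the same factor. Matched pairs carry $I$, and the $2s$ unmatched slots carry $H_{2s}$. Now take the inner product with $Q^{\otimes t}$. The matching joins the $t$ copies of $Q$ into cycles and $s$ paths. A cycle has length $a\ge2$ and contributes the scalar $\tr Q^a$, of absolute value at most one. A path through $a\ge1$ copies contributes the matrix $Q^a$ on its two unmatched slots. This proves (ii).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:contract}}\label{app:contract}

\begin{proof}
Draw independent standard Gaussian vectors $y_1,\dots,y_s\in\R^D$. Write $T[y]$ for the contraction of the first slot of a tensor $T$ with $y$. Set $T^{(0)}=T$ and $T^{(i)}=T^{(i-1)}[y_i]$. The algorithm picks $i\in\{1,\dots,s\}$ uniformly and flattens $T^{(i-1)}$ into a matrix whose rows are indexed by its first slot. It outputs a uniformly random member of an orthonormal basis of left singular vectors.

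Let $\mathcal E$ be the event that, for some $i$,
\begin{equation}\label{eq:goodslot}
 T^{(i-1)}\ne0\qquad\text{and}\qquad\|T^{(i-1)}[v_i]\|\ge\|T^{(i-1)}\|/(2K).
\end{equation}
The ratio $\|T^{(i-1)}[v_i]\|^2/\|T^{(i-1)}\|^2$ is a weighted average of $\langle u,v_i\rangle^2$ over the left singular vectors $u$. So, given $\mathcal E$, the algorithm succeeds with probability at least $1/(sD)$.

To bound $\Pr[\mathcal E]$, consider the shifted law $y_i=4Kv_i+z_i$, with $z_i$ independent and standard Gaussian. Put $b_i=\langle T^{(i)},v_{i+1}\otimes\dots\otimes v_s\rangle$. Given the past, $b_i$ equals $4Kb_{i-1}$ plus a centered Gaussian, so $|b_i|\ge4K|b_{i-1}|$ with probability at least $1/2$. Also $\Ex\|T^{(i-1)}[z_i]\|^2=\|T^{(i-1)}\|^2$, so $\|T^{(i-1)}[z_i]\|\le2\|T^{(i-1)}\|$ with probability at least $3/4$. Both inequalities hold for all $i$ with probability at least $4^{-s}$.

In that case every $b_i$, and hence every $T^{(i)}$, is nonzero, and
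\[
 \|T^{(s)}\|=|b_s|\ge(4K)^s|b_0|\ge4^s\|T\| .
\]
If \eqref{eq:goodslot} failed for all $i$, we would have
\[
 \|T^{(i)}\|\le4K\|T^{(i-1)}[v_i]\|+2\|T^{(i-1)}\|<4\|T^{(i-1)}\|
\]
for all $i$, a contradiction. So $\mathcal E$ has probability at least $4^{-s}$ under the shifted law. The likelihood ratio of the shifted law has second moment at most $e^{16sK^2}$ under the true law. By Cauchy--Schwarz,
\[
 \Pr[\mathcal E]\ge16^{-s}e^{-16sK^2}\ge e^{-19sK^2}.\qedhere
\]
\end{proof}

\end{document}
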